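# Group Lasso and the price of positivity in high-dimensional covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the group Lasso estimator of a covariance matrix is itself a covariance matrix, and whether a better sparsity penalty can have this property. For an orthogonal dictionary the estimator is always positive semidefinite, although no such constraint is imposed. Our main result is that this property characterizes the group Lasso. Up to a universal constant, it is the largest convex penalty below the Lasso that ignores the signs of the entries and preserves positivity. We deduce a distribution-free oracle inequality over all convex penalties with these two properties, and matching bounds on the error caused by additive noise. For covariance matrices with sparse rows, none of these penalties improves on the trivial rates by more than a logarithmic factor.

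**Subject Class. MSC-2020:** 62H12, 62J07, 15B48

## 1 Introduction

Consider a centered process $X$ on $\mathbb T\subset\mathbb R^p$ and fixed points $t_1,\dots,t_n\in\mathbb T$. Write $\mathbf X=(X(t_1),\dots,X(t_n))^\top$. The data are $N$ independent noisy replicates

$$\widetilde{\mathbf X}_i=\mathbf X_i+\mathcal E_i,\qquad i=1,\dots,N,\tag{1.1}$$

where $\mathcal E_i\sim\mathcal N(0,\Sigma_{noise})$ is independent of $\mathbf X_i$. The target is $\Sigma=\mathbb E\,\mathbf X\mathbf X^\top$. Let $S=\frac1N\sum_i\mathbf X_i\mathbf X_i^\top$ and $\widetilde S=\frac1N\sum_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^\top$. When $n$ is large, $\widetilde S$ has to be regularized, and the result must remain positive semidefinite if it is to be used as a covariance matrix.

Bigot, Biscay, Loubes and Muñiz-Alvarez (2011) expand $X$ in a dictionary and penalize the column norms of a symmetric coefficient matrix. They prove oracle inequalities, and note that a comparison with the standard Lasso would require lower bounds. They do not discuss whether their estimator is positive semidefinite.

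For other sparse estimators, positivity is a known difficulty. Entrywise thresholding has good rates (Bickel and Levina, 2008; Rothman et al., 2009) but can create negative eigenvalues. Xue et al. (2012) therefore add a constraint on the spectrum, while Bien et al. (2016) prove positivity of a hierarchical group Lasso with high probability. Rules that preserve positivity for every input have been studied since Schoenberg (1942); see the survey of Belton et al. (2018). Guillot and Rajaratnam (2012) show that a fixed zero pattern preserves positivity only if it is block diagonal. Guillot and Rajaratnam (2015) show that no nontrivial entrywise function that preserves positivity in all dimensions can create zeros. For correlation matrices of bounded rank, Damase and Pascoe (2026) show that positive thresholding functions must strongly damp the signal. These obstructions concern fixed masks and entrywise functions. To our knowledge, none is known for general penalties that couple the entries.

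Here we treat all convex penalties that depend only on the moduli of the entries. We show that the group Lasso preserves positivity, and that it is extremal among the penalties that do so. This gives risk lower bounds for the whole class.

Section 2 establishes positivity of the estimator. Section 3 contains the extremal property, its statistical consequences and the comparison with the Lasso. Section 4 treats covariance matrices with sparse rows. The proofs are in the Appendix.

## 2 Model and positivity of the estimator

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S_n^+$ its positive semidefinite cone. We write $A_k$ for the $k$-th column of $A$ and $\|\cdot\|$ for the Euclidean norm. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

A dictionary $g_1,\dots,g_M$ gives the $n\times M$ matrix $G=(g_m(t_j))$. For positive numbers $\lambda,\gamma_1,\dots,\gamma_M$, the estimator of Bigot et al. (2011) is $\widehat\Sigma_\lambda=G\widehat\Psi G^\top$, where

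$$\widehat\Psi\in\operatorname*{argmin}_{\Psi\in\mathcal S_M}\Big\{\|\widetilde S-G\Psi G^\top\|_F^2+2\lambda\sum_{k=1}^M\gamma_k\|\Psi_k\|\Big\}.\tag{2.1}$$

Their Proposition 1 identifies $\widehat\Psi$, for orthogonal $G$, with columnwise soft thresholding. That formula overlooks the symmetry constraint. For $G=I_2$, $\widetilde S=\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$ and $\lambda\gamma_k=\sqrt5$, it returns $\left(\begin{smallmatrix}2&0\\1&0\end{smallmatrix}\right)$. The actual solution is tapered by a data-dependent Cauchy matrix.

**Proposition 1.** *Let $G^\top G=I_M$ and $Y=G^\top\widetilde SG$. Put $a_k=\frac12(1+\lambda\gamma_k/\|\widehat\Psi_k\|)$, with $a_k=\infty$ if $\widehat\Psi_k=0$. Then*

$$\widehat\Psi_{jk}=\frac{Y_{jk}}{a_j+a_k}\quad\text{for all }j,k,$$

*and both $\widehat\Psi$ and $\widehat\Sigma_\lambda$ are positive semidefinite.*

Orthogonality is needed here, but a small change of the penalty gives positivity for every dictionary.

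**Proposition 2.** *(i) Let $G$ have $M\ge3$ linearly independent columns. Then $\widehat\Sigma_\lambda\in\mathcal S_n^+$ for every $\widetilde S\in\mathcal S_n^+$ if and only if $G^\top G$ is a multiple of $I_M$.*

*(ii) Let $G$ be arbitrary and replace $\|\Psi_k\|$ by $\|G\Psi_k\|$ in (2.1). Then $G\widehat\Psi G^\top\in\mathcal S_n^+$ for every $\widetilde S\in\mathcal S_n^+$.*

From now on $M=n$, $G$ is orthogonal and $\gamma_k=1$. After a change of coordinates we may take $G=I_n$.

## 3 Optimality of the group Lasso estimator

### 3.1 Notation and assumptions on the penalty

Let $\mathcal M(A)$ be the number of nonzero columns of $A$, and set

$$\|A\|_1=\sum_{j,k}|A_{jk}|,\qquad\|A\|_{2,1}=\sum_k\|A_k\|.$$

We write $A=A_+-A_-$ for the spectral decomposition into positive and negative parts. The letters $c,C$ denote positive universal constants. The constants in our proofs are far from optimal.

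For a convex function $f$ on $\mathcal S_n$, define

$$T_f(Y)=\operatorname*{argmin}_{A\in\mathcal S_n}\big\{\|Y-A\|_F^2+2f(A)\big\}.$$

The group Lasso map is $\Gamma_\lambda=T_{\lambda\|\cdot\|_{2,1}}$, so that $\widehat\Sigma_\lambda=\Gamma_\lambda(\widetilde S)$.

**Definition 1.** A *sparsity penalty* is a lower semicontinuous convex function $f:\mathcal S_n\to[0,\infty]$, with $f(0)=0$, that depends only on the numbers $|A_{jk}|$. If it is also a finite seminorm, we call it a *sparsity seminorm*.

This class contains the weighted Lasso, the sorted $\ell_1$ norms, the elastic net, and all overlapping, hierarchical and latent group penalties on the entries.

**Definition 2.** A sparsity penalty is *positive* if $T_{\lambda f}(\mathcal S_n^+)\subset\mathcal S_n^+$ for every $\lambda>0$.

For a homogeneous penalty, one value of $\lambda$ suffices by scaling. Positivity is equivalent to

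$$f(A_+)\le f(A)\qquad\text{for all }A\in\mathcal S_n.\tag{3.1}$$

This is a case of the nonlinear Beurling–Deny criterion (Brézis, 1973; Barthélemy, 1996). Its short proof is recalled in Lemma 1.

Since $\|A_k\|^2=(A^2)_{kk}\ge(A_+^2)_{kk}$, every nondecreasing convex function of the column norms satisfies (3.1). So does $\|DA-AD\|_F$ for diagonal $D$. Indeed, in an eigenbasis of $A$ with eigenvalues $\mu_a$, its square is $\sum_{a,b}(\mu_a-\mu_b)^2D_{ab}^2$. Sums and suprema give further examples, including the group Lasso with unpenalized diagonal.

### 3.2 An extremal property of the group Lasso penalty

For a seminorm $\Omega$ and $1\le s\le n$, let

$$b_s=\max\{\Omega(uu^\top):\ \|u\|=1,\ u\text{ has at most }s\text{ nonzero entries}\}.$$

**Theorem 1.** *There is a universal constant $C_*$ such that, for every positive sparsity seminorm $\Omega$ and all $2\le s\le n$,*

$$\Omega(A)\le C_*\,b_s\Big(\|A\|_F+\frac{\|A\|_{2,1}}{\sqrt s}\Big)\qquad\text{for all }A\in\mathcal S_n.$$

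Both terms are needed, as shown by the Frobenius norm ($b_s=1$) and the group Lasso ($b_s=\sqrt s$). The case $s=2$ gives the announced characterization.

**Corollary 1.** *Every positive sparsity penalty $f\le\|\cdot\|_1$ satisfies $f\le4C_*\|\cdot\|_{2,1}$.*

The norm $\|\cdot\|_{2,1}$ is itself positive and lies below $\|\cdot\|_1$. Thus, if the Lasso penalty is lowered just enough to become a positive sparsity penalty, the result is the group Lasso, up to a factor independent of $n$.

### 3.3 An oracle inequality over all positive penalties

A useful estimator must remove pure noise and must leave sparse signals nearly unchanged. The second requirement is measured by

$$\beta_s(f)=\sup\{\|T_f(uu^\top)-uu^\top\|_F:\ u\in\mathbb R^n\text{ has at most }s\text{ nonzero entries}\}.$$

**Theorem 2.** *Let $2\le s\le n$. Let $f$ be a sparsity penalty with $T_f(\mathcal S_n^+)\subset\mathcal S_n^+$ and $\beta_s(f)<\infty$. Put $\lambda=C_*\beta_s(f)/\sqrt s$. Then, for all $Z,\Psi\in\mathcal S_n$ with $\mathcal M(\Psi)\le s$,*

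$$\|\Gamma_\lambda(\Psi+Z)-\Psi\|_F\le\|T_f(Z)\|_F+3C_*\beta_s(f).$$

The right side involves only the errors of the competitor on pure noise and on noiseless rank-one signals. The left side is the error of the group Lasso on a noisy signal of any rank. The same $\lambda$ works for every $Z$, so the comparison holds under any noise distribution, however correlated or heavy-tailed.

### 3.4 Upper and lower bounds for the Frobenius norm

We return to model (1.1). Let $\mathcal P(s,\theta)$ be the set of centered laws under which $\mathbf X$ is supported on a fixed set of at most $s$ coordinates and $\|\mathbf X\|^2\le\theta$. Put

$$\nu=\sqrt{1+n/N}.$$

We say that $\lambda$ *dominates the noise* for $\Omega$ if $\langle\widetilde S-S,A\rangle\le\frac\lambda2\Omega(A)$ for all $A$. This is the usual tuning condition in oracle inequalities.

**Theorem 3.** *Let $2\le s\le n$ and $\theta,\sigma>0$.*

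*(i) Suppose $\|\Sigma_{noise}\|_2\le\sigma^2$ and $\log n\le N$. Take $\lambda=12\big(\sigma^2\nu+\sigma\sqrt{\theta\log n/N}\big)$. For each law in $\mathcal P(s,\theta)$, with probability at least $1-3/n$,*

$$\|\widehat\Sigma_\lambda-\Sigma\|_F\le\|S-\Sigma\|_F+2\lambda\sqrt s.$$

*(ii) Suppose $\Sigma_{noise}=\sigma^2I_n$. For every positive sparsity seminorm $\Omega$, there is a law in $\mathcal P(s,\theta)$, with $S=\Sigma$ of rank one, such that*

$$\mathbb E\inf_{\lambda>0}\|T_{\lambda\Omega}(\widetilde S)-\Sigma\|_F\ge c\sqrt s\,\min\Big(\sigma^2\nu,\frac\theta{\sqrt n}\Big)-\sigma^2-2\sigma\sqrt{\theta/N}.$$

*(iii) If the infimum in (ii) is restricted to the values of $\lambda$ that dominate the noise, its expectation is at least $c\min(\sigma^2\nu\sqrt s,\ \theta)$.*

The infimum is inside the expectation, so (ii) covers every data-driven choice of $\lambda$. Suppose that $s\nu^2$ exceeds a universal constant and that

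$$\sqrt n\,\nu\le\theta/\sigma^2\le(n+N)/\log n.$$

This range is nonempty when $N\ge\log^2n$. Then (i) and (ii) match. The smallest worst-case error due to the noise that a positive sparsity seminorm can achieve has order

$$\sigma^2\sqrt{s\,(1+n/N)},\tag{3.2}$$

and the group Lasso attains it. For tuning that dominates the noise, (iii) extends this range down to $\theta=\sigma^2\nu\sqrt s$.

The corresponding term in Theorem 1 of Bigot et al. (2011) has order $\sigma^2\sqrt s\,(1+n/N)$. Their regression model omits the signal–noise cross products, which account for the second term of $\lambda$ in (i).

### 3.5 Comparison with the Lasso

On the event used to prove Theorem 3(i), all entries of $\widetilde S-S$ have modulus at most $\mu=12(\sigma^2+\sigma\sqrt{\theta\log n/N})$. Soft thresholding at level $\mu$ therefore satisfies

$$\|T_{\mu\|\cdot\|_1}(\widetilde S)-\Sigma\|_F\le\|S-\Sigma\|_F+2\mu s.$$

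For $n\le N$, the upper bounds favor the group Lasso by a factor $\sqrt s$, as observed by Bigot et al. (2011). For $n\gg N$, our lower bounds show that the order can be reversed. Take $s$ fixed, $\sigma=1$, $n=N^2$ and $\theta=N^{3/2}$. Every positive sparsity seminorm, however it is tuned, incurs a worst-case error of order at least $N^{1/2}$. On the same laws the Lasso has error $O(N^{1/4}\sqrt{\log N})$ with high probability.

For the particular norm $\|\cdot\|_{2,1}$, a similar dependence on the ambient dimension is known in compressed sensing (Oymak et al., 2015). Theorem 3 shows that positivity forces it on the whole class.

Each structural assumption of Theorem 2 is needed. Take $s=2$ and $Z=\mathbf 1\mathbf 1^\top$. Then $\Gamma_\lambda(Z)=(1-\lambda/\sqrt n)_+Z$, while the error of $\Gamma_\lambda$ at $te_1e_1^\top$ is $\lambda$ for large $t$. For every $\lambda$, one of these two errors is at least $\sqrt n/2$. In contrast, each of the following maps sends $Z$ and $0$ to $0$ and has $\beta_2\le2$:

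- the Lasso at level 1, which does not preserve positivity;
- the same Lasso constrained to $\mathcal S_n^+$, whose penalty depends on signs;
- the map that keeps the principal submatrix indexed by the columns having an entry of modulus greater than 1, which preserves positivity and ignores signs but does not come from a convex penalty.

## 4 An application to sparse covariance matrices

We now turn to the setting that motivates the literature on positive thresholding. There is no additive noise, $\mathbf X\sim\mathcal N(0,\Sigma)$, and $S$ is observed. Let $\mathcal U(d)$ be the set of correlation matrices with spectrum in $[1/2,3/2]$ and at most $d$ nonzero off-diagonal entries per row. For a permutation $\pi$, write $A^\pi=(A_{\pi(j)\pi(k)})$. A penalty is *permutation invariant* if $f(A^\pi)=f(A)$ for all $A$ and $\pi$.

**Theorem 4.** *There are universal constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $N\ge1$.*

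*(i) For each $4\le d\le n$ there is $\Sigma\in\mathcal U(d)$ such that, with probability at least $0.9$, all permutation invariant positive sparsity penalties $f$ simultaneously satisfy*

$$\|T_f(S)-\Sigma\|_2\ge\frac{\|T_f(S)-\Sigma\|_F}{\sqrt n}\ge c\Big(\frac{\log d}{\log n}\Big)^{3/2}\min\Big(1,\sqrt{\frac nN}\Big).$$

*(ii) For every positive sparsity penalty $f$ there is $\Sigma\in\mathcal U(4)$ such that, with probability at least $0.9$,*

$$\inf_{\lambda>0}\|T_{\lambda f}(S)-\Sigma\|_2\ge\frac{c}{(\log n)^{3/2}}\min\Big(1,\sqrt{\frac nN}\Big).$$

In (i), the penalty itself may be chosen after seeing the data. The rates $\sqrt{n/N}$ and $1$ are those of the estimators $S$ and $0$, both of which belong to the class. Hence (i) is sharp, up to a constant depending on $\varepsilon$, when $d\ge n^\varepsilon$. We do not know whether the logarithm can be removed for bounded $d$.

Soft thresholding has operator norm error $O_P(d\sqrt{\log n/N})$ on $\mathcal U(d)$ when $\log n=o(N)$ (Rothman et al., 2009). For $d\asymp n^{1/10}$ and $N\asymp n^{1/2}$ it is therefore consistent, while no permutation invariant positive sparsity penalty is.

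## A Appendix

### A.1 Notation and preliminary facts

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}V=(V+V^\top)/2$. Every sparsity penalty is monotone:

$$|A_{jk}|\le|B_{jk}|\text{ for all }j,k\quad\Longrightarrow\quad f(A)\le f(B).\tag{A.1}$$

Indeed, $A$ is then a convex combination of symmetric sign changes of $B$.

We use the following standard facts (Brézis, 1973). One has $T=T_f(Y)$ if and only if $Y-T\in\partial f(T)$. The maps $T_f$ and $A\mapsto A_+$ are 1-Lipschitz for $\|\cdot\|_F$. The Moreau envelope

$$e_f(Y)=\min_A\big\{\tfrac12\|Y-A\|_F^2+f(A)\big\}$$

is convex with gradient $Y-T_f(Y)$, and $\lambda^{-1}e_{\lambda f}\uparrow f$ as $\lambda\downarrow0$.

On $\mathcal S_n$, the subgradients of $\sum_k\gamma_k\|A_k\|$ at $A$ are the matrices

$$\operatorname{sym}V,\qquad\text{where }\|V_k\|\le\gamma_k\text{ for all }k,\text{ and }V_k=\gamma_kA_k/\|A_k\|\text{ if }A_k\ne0.\tag{A.2}$$

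**Lemma 1.** *Let $f:\mathcal S_n\to[0,\infty]$ be convex and lower semicontinuous, with $f(0)=0$. If $T_f$ preserves $\mathcal S_n^+$, then $e_f$ satisfies (3.1). Moreover, $T_{\lambda f}$ preserves $\mathcal S_n^+$ for all $\lambda>0$ if and only if $f$ satisfies (3.1).*

**Proof.** Suppose $T_f$ preserves $\mathcal S_n^+$. By convexity and $\langle A_+,A_-\rangle=0$,

$$e_f(A)-e_f(A_+)\ge\langle A_+-T_f(A_+),-A_-\rangle=\langle T_f(A_+),A_-\rangle\ge0.$$

Applying this to $\lambda f$ and letting $\lambda\downarrow0$ proves the necessity of (3.1). Conversely, for $Y\in\mathcal S_n^+$,

$$\|Y-A\|_F^2=\|Y-A_+\|_F^2+2\langle Y,A_-\rangle+\|A_-\|_F^2\ge\|Y-A_+\|_F^2+\|A_-\|_F^2.\tag{A.3}$$

Under (3.1), a minimizer must therefore have $A_-=0$. ∎

### A.2 Proof of Proposition 1

The quadratic term in (2.1) equals $\|Y-\Psi\|_F^2$ plus a constant. If columns $j$ and $k$ of $\widehat\Psi$ are both nonzero, (A.2) gives

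$$Y_{jk}-\widehat\Psi_{jk}=\frac\lambda2\Big(\frac{\gamma_j}{\|\widehat\Psi_j\|}+\frac{\gamma_k}{\|\widehat\Psi_k\|}\Big)\widehat\Psi_{jk}.$$

Otherwise $\widehat\Psi_{jk}=0$. This proves the formula. The matrix with entries $(a_j+a_k)^{-1}=\int_0^\infty e^{-ta_j}e^{-ta_k}\,dt$ is positive semidefinite, and so is $Y$. The Schur product theorem completes the proof. ∎

### A.3 Proof of Proposition 2

(i) Define $f(G\Psi G^\top)=\sum_k\gamma_k\|\Psi_k\|$, and put $f=\infty$ on matrices not of this form. Then $\widehat\Sigma_\lambda=T_{\lambda f}(\widetilde S)$. By homogeneity and Lemma 1, positivity is equivalent to (3.1). Let $K=G^\top G$. If $K$ is scalar, then $(G\Psi G^\top)_+=G\Psi_+G^\top$, so (3.1) holds.

Conversely, assume (3.1). Let $u\in\mathbb R^M$ have no zero coordinate, put $z_k=\gamma_k\operatorname{sign}(u_k)$, and let $v\perp Ku$. For $t>0$, the positive part of $G(uu^\top-tvv^\top)G^\top$ is $Guu^\top G^\top$. Hence

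$$0\le\frac d{dt}\Big|_{t=0}\sum_k\gamma_k\|u_ku-tv_kv\|=-\frac{\langle u,v\rangle\langle z,v\rangle}{\|u\|}.$$

If $u,Ku,z$ were linearly independent, we could choose $v\perp Ku$ with $\langle u,v\rangle=\langle z,v\rangle=1$, a contradiction. Thus, for each $z=(\pm\gamma_k)_k$, the polynomial map $u\mapsto u\wedge Ku\wedge z$ vanishes on an open orthant, and hence everywhere. These vectors $z$ span $\mathbb R^M$ and $M\ge3$, so $u\wedge Ku=0$ for all $u$. Therefore $K$ is scalar.

(ii) Let $A=G\widehat\Psi G^\top$, and let $\Pi$ be the orthogonal projector onto the range of $A_+$. Put $B=\Pi G\widehat\Psi$. Then $BG^\top=GB^\top=A_+$, and the columns of $B$ and $A_+$ lie in the range of $G$. With $G^\dagger$ the pseudoinverse, the symmetric matrix

$$\Psi'=G^\dagger B+(G^\dagger B)^\top-G^\dagger A_+(G^\dagger)^\top$$

therefore satisfies $G\Psi'=B$. Thus $G\Psi'G^\top=A_+$ and $\|G\Psi'_k\|\le\|G\widehat\Psi_k\|$ for all $k$. By (A.3), minimality of $\widehat\Psi$ forces $A_-=0$. ∎

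### A.4 Proof of Theorem 1 and Corollary 1

If $x$ and $y$ are supported on a common set of at most $m$ indices, then

$$\Omega(xy^\top+yx^\top)\le2b_m\|x\|\,\|y\|.\tag{A.4}$$

To see this, rescale so that $\|x\|=\|y\|$ and write the matrix as $\frac12(x+y)(x+y)^\top-\frac12(x-y)(x-y)^\top$.

The first lemma shows that rank-one matrices control all matrices, with no loss in the rank. The device of truncating and absorbing the remainder is borrowed from a classical proof of Grothendieck's inequality (see Vershynin, 2018, Section 3.5).

**Lemma 2.** *If $\mathcal M(A)\le m\le n$, then $\Omega(A)\le7200\,b_m\|A\|_F$.*

**Proof.** Fix a principal block of size $m$. Let $K<\infty$ be the maximum of $\Omega(A)/\|A\|_F$ over matrices supported in it. The spectral theorem gives $K\le\sqrt m\,b_m$, so we may assume $m\ge4$.

Let $I,I'$ be disjoint sets of $\ell=\lfloor m/2\rfloor$ indices in the block, and let $P$ be positive semidefinite and supported on $I\times I$. For an orthogonal $\ell\times\ell$ matrix $U$, consider the following matrix on $I'\cup I$, together with its positive part:

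$$D=\begin{pmatrix}0&UP\\PU^\top&0\end{pmatrix},\qquad D_+=\frac12\begin{pmatrix}UPU^\top&UP\\PU^\top&P\end{pmatrix}.$$

By (A.1) and (3.1), $\Omega(P)\le2\Omega(D_+)\le2\Omega(D)$.

Take $U$ Haar distributed and put $r_k=\|P_k\|$. Then

$$\mathbb E(UP)_{jk}^4=\frac{3r_k^4}{\ell(\ell+2)}\le\frac{3r_k^4}{\ell^2}.$$

For $t>0$, write $D=D'+D''$, where the symmetric matrix $D'$ is obtained by clipping each $(UP)_{jk}$ at modulus $tr_k/\sqrt\ell$. Since $(|x|-a)_+\le x^2/(4a)$,

$$\mathbb E\|D''\|_F^2\le2\sum_{j\in I',\,k\in I}\frac{3r_k^2}{16t^2\ell}\le\frac{\|P\|_F^2}{t^2}.$$

Fix $U$ for which $\|D''\|_F\le\|P\|_F/t$. The moduli of the entries of $D'$ are bounded by those of $t(xr^\top+rx^\top)$, where $x=\mathbf 1_{I'}/\sqrt\ell$ and $\|r\|=\|P\|_F$. By (A.1), (A.4) and the definition of $K$,

$$\Omega(P)\le2(2tb_m+K/t)\|P\|_F.$$

Splitting into positive and negative parts gives $\Omega(B)\le3(2tb_m+K/t)\|B\|_F$ for every symmetric $B$ supported on $I\times I$.

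Now let $A$ be any matrix in the block. Choose $I$ uniformly at random, and let $A_{II}$ be the restriction of $A$ to $I\times I$. Each entry is retained with probability at least $\ell(\ell-1)/(m(m-1))\ge1/10$. By (A.1) and convexity,

$$\Omega(A)\le10\,\Omega(\mathbb EA_{II})\le10\,\mathbb E\,\Omega(A_{II}).$$

Hence $K\le30(2tb_m+K/t)$. Taking $t=60$ gives the result. ∎

**Lemma 3.** *If $2\le s\le m\le n$, then $b_m\le9\sqrt{m/s}\;b_s$.*

**Proof.** Let $u$ be a unit vector with at most $m$ nonzero entries. Choose $i$ in its support and write $u=u_ie_i+v$ with $v_i=0$. We may assume $v\ne0$. Split $v$ into $q=\lceil(m-1)/(s-1)\rceil\le3m/s$ vectors with disjoint supports of size at most $s-1$. By (A.4) and Cauchy–Schwarz, the matrix $D=e_iv^\top+ve_i^\top$ satisfies $\Omega(D)\le2b_s\sqrt q\,\|v\|$. Its positive part is

$$D_+=\frac{\|v\|}2\Big(e_i+\frac v{\|v\|}\Big)\Big(e_i+\frac v{\|v\|}\Big)^\top.$$

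Deleting row and column $i$ leaves $vv^\top/(2\|v\|)$. Thus (A.1) and (3.1) give $\Omega(vv^\top)\le4b_s\sqrt q\,\|v\|^2$. Finally,

$$\Omega(uu^\top)\le b_s\sqrt q\,\big(u_i^2+2|u_i|\,\|v\|+4\|v\|^2\big)\le5b_s\sqrt q\le9b_s\sqrt{m/s}.\qquad∎$$

With $C_0=9\cdot7200$, the two lemmas give

$$\Omega(A)\le C_0\,b_s\sqrt{m/s}\;\|A\|_F\qquad\text{whenever }m\ge\max(s,\mathcal M(A)).\tag{A.5}$$

We now prove the theorem. Label the indices so that $r_k=\|A_k\|$ is nonincreasing, and put $r_k=0$ for $k>n$. Let $A^{(0)}$ retain the entries with $\max(j,k)\le s$. For $a\ge1$, let $A^{(a)}$ retain those with $2^{a-1}s<\max(j,k)\le2^as$. Then $\mathcal M(A^{(a)})\le2^as$ and

$$\|A^{(a)}\|_F^2\le2\sum_{2^{a-1}s<k\le2^as}r_k^2\le2^as\,r_{2^{a-1}s}^2.$$

Applying (A.5) to each piece yields

$$\Omega(A)\le C_0b_s\Big(\|A\|_F+\frac2{\sqrt s}\sum_{a\ge0}2^as\,r_{2^as}\Big).$$

By monotonicity of $(r_k)$, the last sum is at most $2\sum_kr_k$. Theorem 1 follows with $C_*=4C_0$.

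For the corollary, let $\Omega(A)=\lim_{t\to\infty}f(tA)/t$. This is a sparsity seminorm satisfying (3.1), and $f\le\Omega\le\|\cdot\|_1$. In particular $b_2\le2$. Apply Theorem 1 with $s=2$ and use $\|A\|_F\le\|A\|_{2,1}$. ∎

### A.5 Proof of Theorem 2

The next lemma is an instance of the usual bound on a proximal error by the distance to a subdifferential (see Oymak and Hassibi, 2016).

**Lemma 4.** *If $\mathcal M(\Psi)\le s$ and all columns of $V$ have norm at most 1, then*

$$\|\Gamma_\lambda(\Psi+Z)-\Psi\|_F\le\|Z-\lambda\operatorname{sym}V\|_F+2\lambda\sqrt s.$$

**Proof.** Form $V'$ by replacing $V_k$ with $\Psi_k/\|\Psi_k\|$ whenever $\Psi_k\ne0$. Then $\|V-V'\|_F\le2\sqrt s$. By (A.2), $\Gamma_\lambda(\Psi+\lambda\operatorname{sym}V')=\Psi$. The claim follows because $\Gamma_\lambda$ is 1-Lipschitz. ∎

Write $\beta=\beta_s(f)$ and define $\Omega(A)=\lim_{t\to\infty}e_f(tA)/t$. This function is sublinear and ignores signs. It satisfies (3.1) by Lemma 1.

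Let $A=uu^\top$, where $u$ has at most $s$ nonzero entries. Convexity and $e_f(0)=0$ give

$$e_f(A)\le\langle A-T_f(A),A\rangle\le\beta\|A\|_F.$$

The same holds for $tA$, so $\Omega(A)\le\beta\|A\|_F$. Such matrices span $\mathcal S_n$ because $s\ge2$. Hence $\Omega$ is a finite positive sparsity seminorm with $b_s\le\beta$.

Fix $Z$ and let $R=Z-T_f(Z)$. Divide the inequality $e_f(tA)\ge e_f(Z)+\langle R,tA-Z\rangle$ by $t$ and let $t\to\infty$. By Theorem 1, for all $A\in\mathcal S_n$,

$$\langle R,A\rangle\le\Omega(A)\le C_*\beta\|A\|_F+\lambda\|A\|_{2,1}.$$

The right side is the support function of the compact convex set

$$\{R'+\lambda\operatorname{sym}V:\ R'\in\mathcal S_n,\ \|R'\|_F\le C_*\beta,\ \max_k\|V_k\|\le1\}.$$

Thus $R$ belongs to this set, and $\|Z-\lambda\operatorname{sym}V\|_F\le\|T_f(Z)\|_F+C_*\beta$ for some such $V$. Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 3

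Let $E$ be the $N\times n$ matrix with rows $\mathcal E_i^\top$. Then

$$Z:=\widetilde S-S=\operatorname{sym}(W+2B),\qquad W=\frac{E^\top E}N,\qquad B=\frac1N\sum_i\mathbf X_i\mathcal E_i^\top.$$

(i) We use two Gaussian bounds (Davidson and Szarek, 2001), each of which fails with probability at most $e^{-t^2/2}$. A standard Gaussian $N\times n$ matrix has operator norm at most $\sqrt N+\sqrt n+t$. A centered Gaussian vector with covariance $K$ has norm at most $\sqrt{\operatorname{tr}K}+t\sqrt{\|K\|_2}$.

Given the $\mathbf X_i$, the column $B_k$ is Gaussian with covariance at most $\sigma^2S/N$, and $\operatorname{tr}S\le\theta$. Take $t=2\sqrt{\log n}\le2\sqrt N$. With probability at least $1-3/n$, for all $k$,

$$\|E\|_2\le\sigma(3\sqrt N+\sqrt n),\qquad\|E_k\|\le3\sigma\sqrt N,\qquad\|B_k\|\le4\sigma\sqrt{\theta\log n/N}.$$

On this event $\|W_k\|\le\|E\|_2\|E_k\|/N\le12\sigma^2\nu$, so $\|W_k+2B_k\|\le\lambda$. Lemma 4 with $\Psi=S$ and $V=(W+2B)/\lambda$ proves (i). We also have $|W_{jk}|\le9\sigma^2$, which gives the entrywise bound used in Section 3.5.

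(ii) We weigh the bias at a large signal against the need to remove the noise, in the spirit of Bellec (2018). Let $u$ attain $b=b_s$, and let $\mathbf X=\pm\sqrt\theta\,u$ with a fair sign. Then $S=\Sigma=\theta uu^\top$. By (A.5),

$$\Omega\le\kappa b\|\cdot\|_F,\qquad\kappa=C_0\sqrt{n/s}.$$

Fix $\lambda$ and put $T=T_{\lambda\Omega}(\widetilde S)$, $\Delta=T-\Sigma$ and $R=Z-\Delta$. Since $R\in\lambda\partial\Omega(T)$, we have $\langle R,T\rangle=\lambda\Omega(T)$ and $\langle R,\cdot\rangle\le\lambda\Omega$. It follows that $\|R\|_F\le\lambda\kappa b$ and

$$\theta\,u^\top Ru=\langle R,T\rangle-\langle R,\Delta\rangle\ge\lambda\Omega(\Sigma)-2\lambda\Omega(\Delta)\ge\lambda b\,(\theta-2\kappa\|\Delta\|_F).$$

If $\|\Delta\|_F\le\theta/(4\kappa)$, then

$$|u^\top Zu|+\|\Delta\|_F\ge u^\top Ru\ge\frac{\lambda b}2\ge\frac{\|Z\|_F-\|\Delta\|_F}{2\kappa}.$$

In either case, for every $\lambda$,

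$$\|\Delta\|_F\ge\frac{\min(\theta,\|Z\|_F)}{4\kappa}-|u^\top Zu|.\tag{A.6}$$

We have $\mathbb E|u^\top Zu|\le\sigma^2+2\sigma\sqrt{\theta/N}$. With $\Pi=I_n-uu^\top$, the matrix $\Pi Z\Pi=\Pi W\Pi$ has rank at most $\min(n,N)$, and its trace is distributed as $\sigma^2\chi^2_{N(n-1)}/N$. By the Paley–Zygmund inequality, this trace is at least $\sigma^2n/4$ with probability at least $1/12$. On that event,

$$\|Z\|_F\ge\frac{\sigma^2n}{4\sqrt{\min(n,N)}}\ge\frac{\sigma^2\sqrt n\,\nu}6.\tag{A.7}$$

Taking the infimum over $\lambda$ and then the expectation in (A.6) proves (ii).

(iii) Suppose $\lambda$ dominates the noise. Testing this condition at $A=Z$ gives $\lambda b\ge2\|Z\|_F/\kappa$. Testing it at $A=T$, and using $\lambda\Omega(T)=\langle Z-\Delta,T\rangle$, gives

$$\tfrac\lambda2\,\Omega(T)\le\|\Delta\|_F\|T\|_F.$$

Let $J$ be the support of $u$. By (A.1) and (A.5), $\Omega(T)\ge\Omega(T_{JJ})\ge b\theta-C_0b\|\Delta\|_F$. If $\|\Delta\|_F\le\theta/(2C_0)$, then $\|T\|_F\le2\theta$ and hence $\|\Delta\|_F\ge\lambda b/8$. Therefore

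$$\|\Delta\|_F\ge\min\Big(\frac\theta{2C_0},\frac{\|Z\|_F}{4\kappa}\Big),$$

and (A.7) gives (iii). ∎

### A.7 Proof of Theorem 4

Write $A^\circ$ for the matrix $A$ with its diagonal set to zero. We first construct a sparse matrix whose positive part is dense. The construction places the stages of the fast Walsh–Hadamard transform along a cycle.

**Lemma 5.** *For $n\ge n_0$ and $4\le d\le n$, there is $A\in\mathcal S_n$ with zero diagonal, at most $d$ nonzero entries per row, $\|A\|_2\le2$, and*

$$\|(A_+)^\circ\|_1\ge c\,\Big(\frac{n\log d}{\log n}\Big)^{3/2}.$$

*For $d=4$, its nonzero entries have modulus at least $2^{-1/2}$.*

**Proof.** Put $h=\lfloor\log_2d\rfloor-1$ and $L=\lceil h^{-1}\log_2n\rceil\le4\log n/\log d$. Let $m=2^q$ be the largest power of two with $4Lm\le n$. Then $m>n/(8L)$ and $q\le Lh$. We can therefore choose integers $q_i\in[0,q]$, indexed by $i\in\mathbb Z/4L\mathbb Z$, such that

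$$|q_{i+1}-q_i|\le h,\qquad q_i=0\ \ (0\le i\le L),\qquad q_i=q\ \ (2L\le i\le3L).$$

Let $H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $Q_i=H^{\otimes q_i}\otimes I_{2^{q-q_i}}$. Since $H^2=I_2$, each row of $Q_iQ_j^\top$ has exactly $2^{|q_i-q_j|}$ nonzero entries, all of modulus $2^{-|q_i-q_j|/2}$.

Let $F$ be the adjacency matrix of the cycle $\mathbb Z/4L\mathbb Z$. Define $A$ by its blocks $F_{ij}Q_iQ_j^\top$, and pad with zeros to size $n$. It has zero diagonal and at most $2\cdot2^h\le d$ nonzero entries per row. For $d=4$ we have $h=1$, which gives the last claim of the lemma. Apart from the padding, $A$ is the conjugate of $F\otimes I_m$ by the orthogonal matrix $\operatorname{diag}(Q_i)$. Hence $\|A\|_2=2$, and the blocks of $A_+$ are $(F_+)_{ij}Q_iQ_j^\top$.

The function $g(x)=(2\cos x)_+=\cos x+|\cos x|$ has an absolutely convergent Fourier series, with

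$$\widehat g(2k)=\frac{2(-1)^{k+1}}{\pi(4k^2-1)}.$$

Diagonalizing the circulant matrix $F$ gives $(F_+)_{ij}=\sum_{a\in\mathbb Z}\widehat g(j-i+4La)$. Suppose $0\le i\le L$, $2L\le j\le3L$ and $j-i$ is even. Then all terms of this series have the same sign, so

$$|(F_+)_{ij}|\ge|\widehat g(j-i)|\ge\frac1{15L^2}.$$

There are at least $L^2/2$ such pairs, and $\|Q_iQ_j^\top\|_1=m^{3/2}$ for each of them. Counting the transposed blocks as well gives $\|(A_+)^\circ\|_1\ge m^{3/2}/15$. ∎

**Lemma 6.** *Let $\Sigma\in\mathcal U(d)$, $Z=S-\Sigma$ and $\rho=\sqrt{n/N}$. There is a universal $c_1>0$ such that, with probability at least $0.9$,*

$$\|Z\|_F\le20\sqrt n\,\rho,\qquad|\langle Z,\Sigma\rangle|\le20\rho,\qquad\|Z^\circ\|_1\ge c_1n^{3/2}\rho.$$

**Proof.** We have

$$\mathbb E\|Z\|_F^2=\frac{n^2+\operatorname{tr}\Sigma^2}N\le2n\rho^2,\qquad\mathbb E\langle Z,\Sigma\rangle^2=\frac{2\operatorname{tr}\Sigma^4}N\le11\rho^2.$$

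By Markov's inequality, the first two bounds fail with total probability at most $13/400$.

Let $j\ne k$ and $t=10^{-5}$. Given the $j$-th coordinates of the sample, $S_{jk}$ is Gaussian with variance $(1-\Sigma_{jk}^2)S_{jj}/N\ge3S_{jj}/(4N)$. Chernoff's bound gives $\mathbb P(S_{jj}\le t)\le(et)^{N/2}\le2\sqrt t$. Bounding the Gaussian density on the complementary event, we obtain

$$\mathbb P(|Z_{jk}|\le t/\sqrt N)\le3\sqrt t.$$

By Markov's inequality again, at least half of the off-diagonal entries have modulus above $t/\sqrt N$, except with probability $6\sqrt t<0.02$. We may take $c_1=t/4$. ∎

**Lemma 7.** *Let $f$ be a positive sparsity penalty, $T=T_f(S)$ and $R=S-T$. If $B\in\mathcal S_n$ satisfies $f(B^\pi)\le f(T)$ for every permutation $\pi$, then*

$$\|R^\circ\|_1\,\|(B_+)^\circ\|_1\le n^2\langle R,T\rangle.$$

**Proof.** For a given $\pi$, let $D$ have zero diagonal and off-diagonal entries $\operatorname{sign}(R_{jk})\,|(B_+)_{\pi(j)\pi(k)}|$. By (A.1) and (3.1),

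$$f(D)\le f((B^\pi)_+)\le f(B^\pi)\le f(T).$$

Since $R\in\partial f(T)$, this gives $\langle R,D\rangle\le\langle R,T\rangle$. The average of the left side over $\pi$ is $\|R^\circ\|_1\|(B_+)^\circ\|_1/(n(n-1))$. ∎

We now prove the theorem. Take $A$ from Lemma 5 and $\Sigma=I_n+A/4\in\mathcal U(d)$. Work on the event of Lemma 6, which does not depend on the penalty. With $T$ and $R$ as in Lemma 7, put

$$\Delta=T-\Sigma,\qquad\delta=\frac{\|\Delta\|_F}{\sqrt n},\qquad\eta=\frac{\|(A_+)^\circ\|_1}{8n^{3/2}}.$$

Then $c(\log d/\log n)^{3/2}\le\eta\le1/4$.

Suppose that Lemma 7 applies to some $B$ with $\|(B_+)^\circ\|_1\ge\eta n^{3/2}$. Since $R=Z-\Delta$, we have $\|R^\circ\|_1\ge n^{3/2}(c_1\rho-\delta)$. Therefore

$$
\begin{aligned}
n\eta(c_1\rho-\delta)&\le\langle Z-\Delta,\Sigma+\Delta\rangle\\
&\le|\langle Z,\Sigma\rangle|+\|\Delta\|_F(\|Z\|_F+\|\Sigma\|_F)\\
&\le20\rho+n\delta(20\rho+3/2).
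\end{aligned}
$$

For $n\ge n_0$ we have $c_1n\eta\ge40$, and so

$$\delta\ge\frac{c_1\eta\rho}{2(20\rho+2)}\ge c\,\eta\min(1,\rho).\tag{A.8}$$

It remains to find such a matrix $B$.

(i) If $\delta>\eta$, there is nothing to prove. Otherwise take $B=T^\circ$. By permutation invariance and (A.1), $f(B^\pi)\le f(T)$ for all $\pi$. Moreover,

$$\|B_+-A_+/4\|_F\le\|B-A/4\|_F\le\sqrt n\,\delta.$$

Thus $\|(B_+)^\circ\|_1\ge(2\eta-\delta)n^{3/2}\ge\eta n^{3/2}$, and (A.8) holds.

(ii) Take $d=4$. Before defining $\Sigma$, permute the indices of $A$ so that $f(A/8)=\max_\pi f(A^\pi/8)$. This choice does not depend on $\lambda$. Let $T=T_{\lambda f}(S)$. If $\|\Delta\|_2>1/12$, there is nothing to prove. Otherwise, on the support of $A$,

$$|T_{jk}|\ge|A_{jk}|/4-1/12\ge|A_{jk}|/8.$$

By (A.1), the matrix $B=A/8$ satisfies $f(B^\pi)\le f(B)\le f(T)$ for every $\pi$. Also $\|(B_+)^\circ\|_1=\eta n^{3/2}$. Hence (A.8) holds for the penalty $\lambda f$, and $\|\Delta\|_2\ge\delta$ finishes the proof. ∎
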